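# Sharp bounds on the loss of monotonicity in the semi-conjugate gradient method and GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a symmetric positive definite system, the conjugate gradient iterates grow in norm and their errors shrink. The semi-conjugate gradient method (SCG), which is equivalent to the full orthogonalization method, loses both properties on unsymmetric positive definite systems. We determine how large the loss can be, for real systems, exact arithmetic and a zero initial guess. If the field of values lies in a sector of half-angle $\theta$, an SCG iterate is at most $\sec^2\theta$ times as long as any later one, and its error is at most $\max\{1,\tan^2\theta\}$ times the initial error. For GMRES, which is SCG with residual smoothing, the corresponding factors are absolute constants, about $1.665$ and $1.351$, and the backward error never exceeds an earlier value by as much as 5%. All five factors are best possible. As a consequence, restarted SCG converges whenever $\theta<\pi/4$, whatever the restart length and condition number. For every larger angle and every restart length it can diverge.

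**AMS classification.** 15A60, 65F10

## 1. Introduction

This paper concerns the size of the iterates that Krylov subspace methods produce for

$$Ax=b,\tag{1.1}$$

where $b\ne0$ and $A\in\mathbb R^{n\times n}$ is positive definite but possibly unsymmetric, so that $v^TAv>0$ for every real $v\neq0$. Arithmetic is exact throughout, and the initial guess is zero.

Suppose first that $A$ is symmetric. Hestenes and Stiefel [9] proved that the error of the conjugate gradient method (CG) decreases in the 2-norm. Steihaug [16] showed that the norms of the iterates increase, a fact on which truncated trust-region methods rely. Fong and Saunders [6] established both properties for MINRES and deduced that its backward error decreases. Liu and Roosta [12] extended the growth of the MINRES iterates to symmetric indefinite systems, up to the step at which nonpositive curvature is detected.

For unsymmetric positive definite $A$, Huang, Dai, Orban and Saunders [10] introduced the semi-conjugate gradient method (SCG) as an analogue of CG and proved that it is equivalent to the full orthogonalization method (FOM) [14]. They also gave a $3\times3$ example in which neither the norms of the iterates nor those of the errors are monotonic. The example leads to the question studied here: *how badly can monotonicity fail, and does the failure grow with the condition number or the dimension?*

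We have not found this question in the literature. The standard Galerkin argument controls the energy norm, and converting it to the 2-norm costs the square root of a condition number. Meurant [13] derived formulas and estimates for the FOM and GMRES errors, and Chen and Meurant [2] compared the residuals of the two methods. Recent bounds on the backward error [1, 4] concern the number of steps needed to make it small. The closest dimension-free estimate we know is Kato's inequality $\|Av\|^2\le2\|v\|\|A^2v\|$ [11]. It implies that the *first* GMRES iterate is at most twice as long as the solution.

We show that neither the condition number nor the dimension matters. Let $\theta$ be the sector angle of $A$, defined below, and let $x_\star$ be the solution. For $j\le k$, the SCG iterates satisfy

$$\|x_j\|\le\sec^2\theta\,\|x_k\|,\qquad \|x_\star-x_j\|\le\max\{1,\tan^2\theta\}\,\|x_\star\|.$$

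For the GMRES iterates $z_j$ [15], even the angle can be dispensed with. For $1\le j\le k$,

$$\|z_j\|\le C_1\|z_k\|,\qquad \|x_\star-z_j\|\le C_2\|x_\star\|,\qquad \frac{\|b-Az_k\|}{\|z_k\|}\le C_3\frac{\|b-Az_j\|}{\|z_j\|},$$

where

$$C_1=\sqrt{\frac{11+5\sqrt5}{8}}\approx1.6651,\quad C_2=\sqrt{\frac{11+\sqrt{13}}{8}}\approx1.3512,\quad C_3=\sqrt{\frac{71+17\sqrt{17}}{128}}\approx1.0499.\tag{1.2}$$

None of these constants can be reduced. The error bounds compare with the initial error. No constant works if an intermediate error is used instead, however small the positive angle $\theta$ is.

The bounds also settle when SCG can be restarted safely. Restarted GMRES converges for every positive definite matrix [5, 15], whereas restarted FOM may diverge [8]. We prove that the critical angle is $\pi/4$ for every restart length.

Section 2 treats SCG, and Section 3 treats its smoothed form, GMRES. Restarting is analyzed in Section 4. Section 5 lists the questions that remain.

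### Notation

We write $\mathcal H_A$ and $\mathcal S_A$ for the symmetric and skew-symmetric parts of $A$, and $e_i$ for the coordinate vectors. The 2-norm is $\|\cdot\|$, and $\|v\|_A=(v^TAv)^{1/2}$. The Krylov subspaces are $\mathcal K_k=\operatorname{span}\{b,\dots,A^{k-1}b\}$, with $\mathcal K_0=\{0\}$.

The *angle* $\theta=\theta(A)\in[0,\pi/2)$ is the largest value of $|\arg v^*Av|$ over nonzero complex $v$. Equivalently,

$$\tan\theta=\|\mathcal H_A^{-1/2}\mathcal S_A\mathcal H_A^{-1/2}\|.$$

The angle is unchanged by transposition and by congruence, and hence by inversion.

## 2. The iterates of SCG

We need only the following facts about SCG [10, Section 2]. The iterate $x_k$ and its residual $r_k=b-Ax_k$ are characterized by

$$x_k\in\mathcal K_k,\qquad r_k\perp\mathcal K_k.\tag{2.1}$$

The method terminates with $x_g=x_\star$ at step $g=\dim\mathcal K_n$. For $k\le g$, the vectors $r_0,\dots,r_{k-1}$ form an orthogonal basis of $\mathcal K_k$. We set $w_i=1/\|r_i\|^2$ for $i<g$.

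### 2.1. Bounds in terms of the angle

The first lemma gives the coordinates of the iterates in the basis of residuals. For symmetric $A$ it goes back to Hestenes and Stiefel [9].

**Lemma 2.1.** *For $0\le k\le g$,*

$$x_k=\sum_{i<k}w_i\,\|x_k-x_i\|_A^2\;r_i.\tag{2.2}$$

*Proof.* Let $i<k$. By (2.1), $r_i^Tx_i=0$ and $r_k^T(x_k-x_i)=0$. Hence

$$r_i^Tx_k=(r_i-r_k)^T(x_k-x_i)=\|x_k-x_i\|_A^2 .$$

Expanding $x_k$ in the orthogonal basis $r_0,\dots,r_{k-1}$ gives (2.2). ∎

The next lemma is the usual Galerkin stability estimate, applied between iterates.

**Lemma 2.2.** *If $0\le i<j\le k\le g$, then $\|x_j-x_i\|_A\le\sec\theta\,\|x_k-x_i\|_A$.*

*Proof.* The matrix $K=\mathcal H_A^{-1/2}\mathcal S_A\mathcal H_A^{-1/2}$ is skew-symmetric, so $\|I+K\|=\sec\theta$. It follows that $|u^TAv|\le\sec\theta\,\|u\|_A\|v\|_A$ for all $u,v$.

The vector $A(x_k-x_j)=r_j-r_k$ is orthogonal to $x_j-x_i\in\mathcal K_j$. Therefore

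$$\|x_j-x_i\|_A^2=(x_j-x_i)^TA(x_k-x_i)\le\sec\theta\,\|x_j-x_i\|_A\|x_k-x_i\|_A. \qquad∎$$

Together, the lemmas turn an estimate in the energy norm into one for each coordinate in an orthogonal basis. This is why no condition number appears.

**Theorem 2.3.** *Let $A$ be positive definite with angle $\theta$, and let $0\le j\le k\le g$. Then $x_j=Dx_k$ for a symmetric matrix $D$ with eigenvalues in $[0,\sec^2\theta]$. Consequently,*

$$\|x_j\|\le\sec^2\theta\,\|x_k\|,\tag{2.3}$$

$$\|x_k-x_j\|\le\max\{1,\tan^2\theta\}\,\|x_k\|,\tag{2.4}$$

$$\|x_j\|^2\le\sec^2\theta\;x_j^Tx_k.\tag{2.5}$$

*In particular, if $\theta\le\pi/4$, no SCG error exceeds the initial error in the 2-norm.*

*Proof.* Let $D$ vanish on $\mathcal K_j^\perp$, and set

$$Dr_i=\frac{\|x_j-x_i\|_A^2}{\|x_k-x_i\|_A^2}\,r_i\qquad(i<j).$$

The denominators are nonzero because $r_k\ne r_i$. The matrix $D$ is symmetric because the $r_i$ are orthogonal. Lemma 2.1 gives $Dx_k=x_j$, and Lemma 2.2 bounds the eigenvalues.

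It follows that $\|D\|\le\sec^2\theta$, that $\|I-D\|\le\max\{1,\tan^2\theta\}$, and that $\sec^2\theta\,D-D^2$ is positive semidefinite. These facts give (2.3)–(2.5). The last assertion is (2.4) with $k=g$. ∎

**Remark 2.4.** For $\theta=0$, inequality (2.3) is the monotonicity of the CG iterates. The example in [10, Section 2.2] has $\tan^2\theta=2$. There $\|x_1\|/\|x_\star\|\approx2.12$ and $\|x_\star-x_1\|/\|x_\star\|\approx1.58$, while our bounds are $3$ and $2$.

### 2.2. The bounds are sharp

Fix $\theta\in(0,\pi/2)$ and put $t=\tan\theta$. For $M>0$, consider

$$A=\begin{pmatrix}1&Mt\\-Mt&M^2\end{pmatrix},\qquad b=e_1.$$

This matrix is congruent to the one with $M=1$, so its angle is $\theta$. We have $x_1=e_1$ and $x_2=x_\star=\cos^2\theta\,(1,\,t/M)^T$. As $M\to\infty$,

$$\frac{\|x_1\|}{\|x_\star\|}\to\sec^2\theta,\qquad\frac{\|x_\star-x_1\|}{\|x_\star\|}\to\tan^2\theta .$$

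The value $1$ in (2.4) is attained at $j=0$. Hence (2.3) and (2.4) are best possible for every $\theta$.

## 3. Smoothed SCG is nearly monotonic

The bounds of Section 2 become infinite as $\theta\to\pi/2$. We now show that averaging the iterates removes this defect. For $k<g$, define

$$W_k=\sum_{i\le k}w_i,\qquad z_k=\frac1{W_k}\sum_{i\le k}w_ix_i.\tag{3.1}$$

Set $z_g=x_\star$, and let $s_k=b-Az_k$. This is minimal residual smoothing. The following lemma is known [18, 19], and we include its short proof.

**Lemma 3.1.** *The vector $z_k$ is the $k$th GMRES iterate. For $i\le k<g$, we have $s_k^Tr_i=\|s_k\|^2=1/W_k$.*

*Proof.* Since $s_k=W_k^{-1}\sum_{i\le k}w_ir_i$, the identities follow from the orthogonality of the residuals. They show that $s_k$ is orthogonal to $r_0-r_i=Ax_i$ for $1\le i\le k$. These $k$ independent vectors span $A\mathcal K_k$, so $z_k$ minimizes the residual over $\mathcal K_k$. ∎

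By (2.2), $b^Tx_i>0$ for $i\ge1$. Hence $z_k\ne0$ for $k\ge1$.

### 3.1. Bounds with absolute constants

Given a nonzero vector $z$, we measure the components of $x$ along and across $z$ by

$$\xi(x)=\frac{x^Tz}{\|z\|},\qquad\eta(x)=\Big\|x-\xi(x)\frac z{\|z\|}\Big\|.$$

If a unit vector $f$ makes the angle $\phi\in[0,\pi]$ with $z$, then

$$f^Tx\le\xi(x)\cos\phi+\eta(x)\sin\phi.\tag{3.2}$$

The main step is an inequality for nilpotent maps. It uses the traces of $T$ and $T^2$ to reduce a problem of any dimension to a plane.

**Lemma 3.2.** *Let $\mathcal V$ be a subspace of $\mathbb R^n$ and let $T:\mathcal V\to\mathcal V$ be linear and nilpotent. Let $u\in\mathcal V$ be a unit vector with $z=Tu\neq0$. Suppose that $x\in\mathbb R^n$ satisfies*

$$f^TTf\le(u^Tf)(x^Tf)\qquad\text{for all }f\in\mathcal V.\tag{3.3}$$

*Then, for every $\gamma\in(0,\pi/2)$,*

$$\xi(x)\cos\gamma+\eta(x)\sin\gamma\ge\frac{\sin2\gamma}{1+\sin\gamma}\,\|z\|.\tag{3.4}$$

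*Proof.* Scale $T$ and $x$ together so that $\|z\|=1$. Let $T_0$ be the compression of $-T$ to $\mathcal V\cap u^\perp$. By (3.3), $\mathcal H_{T_0}$ is positive semidefinite. Since $\operatorname{tr}T=0$, we have $u^Tz=\operatorname{tr}T_0\ge0$. We may therefore write

$$u^Tz=\operatorname{tr}T_0=\sin\alpha,\qquad 0\le\alpha\le\pi/2 .$$

*Case 1: $\alpha+\gamma\ge\pi/2$.* Taking $f=u$ in (3.3) and (3.2) gives

$$\sin\alpha\le u^Tx\le\xi(x)\sin\alpha+\eta(x)\cos\alpha .$$

Here $\sin\alpha>0$ and $\cot\alpha\le\tan\gamma$. Hence

$$\xi(x)+\eta(x)\tan\gamma\ge1\ge\frac{2\sin\gamma}{1+\sin\gamma},$$

and multiplying by $\cos\gamma$ gives (3.4).

*Case 2: $\beta=\alpha+\gamma<\pi/2$.* Write $z=u\sin\alpha+v\cos\alpha$, where $v\in\mathcal V\cap u^\perp$ is a unit vector. Because $\mathcal H_{T_0}$ is positive semidefinite with trace $\sin\alpha$,

$$v^TTv\ge-\sin\alpha,\qquad \operatorname{tr}T_0^2=\|\mathcal H_{T_0}\|_F^2-\|\mathcal S_{T_0}\|_F^2\le\sin^2\alpha .$$

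Partitioning $T$ with respect to $u$ and its orthogonal complement gives

$$0=\operatorname{tr}T^2=\sin^2\alpha+2\cos\alpha\;u^TTv+\operatorname{tr}T_0^2 .$$

Thus $u^TTv\ge-\sin^2\alpha/\cos\alpha$.

Now take $f=u\sin\beta+v\cos\beta$. Since $u^TTu=\sin\alpha$ and $v^TTu=\cos\alpha$,

$$\begin{aligned}
f^TTf&\ge\sin^2\beta\sin\alpha+\sin\beta\cos\beta\Big(\cos\alpha-\frac{\sin^2\alpha}{\cos\alpha}\Big)-\cos^2\beta\sin\alpha\\
&=\frac{\sin2\beta\cos2\alpha-\cos2\beta\sin2\alpha}{2\cos\alpha}=\frac{\sin2\gamma}{2\cos\alpha}.
\end{aligned}$$

From (3.3) and $u^Tf=\sin\beta>0$, we obtain

$$f^Tx\ge\frac{\sin2\gamma}{2\sin\beta\cos\alpha}=\frac{\sin2\gamma}{\sin(\alpha+\beta)+\sin\gamma}\ge\frac{\sin2\gamma}{1+\sin\gamma}.$$

The vector $f$ makes the angle $\gamma$ with $z$, so (3.2) yields (3.4). ∎

The SCG iterates supply such a map, namely the one that sends each residual to a multiple of its iterate.

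**Lemma 3.3.** *Let $1\le j<k\le g$ and $\nu=\|s_k\|^2/\|s_j\|^2$. Define $\xi$ and $\eta$ with respect to $z=z_j$. For every $\gamma\in(0,\pi/2)$, with $\sigma=\sin\gamma$,*

$$\xi(z_k)\cos\gamma+\eta(z_k)\sin\gamma\ge\cos\gamma\;\frac{2\sigma+\nu(1-\sigma)}{1+\sigma}\,\|z_j\|.\tag{3.5}$$

*Proof.* On $\mathcal V=\mathcal K_{j+1}$, define $T$ by $Tr_i=\|s_j\|\,x_i$ for $0\le i\le j$. This map sends $\mathcal K_{i+1}$ into $\mathcal K_i$, so it is nilpotent. With $u=s_j/\|s_j\|$, definition (3.1) gives $Tu=z_j$.

We claim that (3.3) holds with $x=x_l$ whenever $j<l\le g$. Let $f=\sum_{i\le j}a_ir_i$, and put

$$a=\sum_{i\le j}a_i,\qquad y=\sum_{i\le j}a_i(x_l-x_i)\in\mathcal K_l .$$

Lemma 3.1 gives $u^Tf=a\|s_j\|$, so $(u^Tf)x_l-Tf=\|s_j\|\,y$. Moreover, $f=Ay+ar_l$ and $r_l^Ty=0$. Therefore

$$(u^Tf)(x_l^Tf)-f^TTf=\|s_j\|\,f^Ty=\|s_j\|\,y^TAy\ge0,$$

which proves the claim.

By (3.1) and Lemma 3.1,

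$$z_k=\nu z_j+(1-\nu)\bar x,\tag{3.6}$$

where $\bar x$ is a convex combination of $x_{j+1},\dots,x_k$. (For $k=g$, take $\nu=0$ and $\bar x=x_g$.) Condition (3.3) is preserved by convex combinations, so (3.4) holds for $\bar x$. Since

$$\xi(z_k)=\nu\|z_j\|+(1-\nu)\xi(\bar x),\qquad\eta(z_k)=(1-\nu)\eta(\bar x),$$

the left side of (3.5) is at least $\cos\gamma\,\big(\nu+(1-\nu)\tfrac{2\sigma}{1+\sigma}\big)\|z_j\|$. This equals the right side. ∎

Three choices of $\gamma$ now give the three constants in (1.2).

**Theorem 3.4.** *Let $A$ be any real positive definite matrix. For $1\le j<k\le g$, the GMRES iterates and residuals satisfy*

$$\|z_j\|\le C_1\|z_k\|,\tag{3.7}$$

$$\|z_k-z_j\|\le C_2\|z_k\|,\tag{3.8}$$

$$\frac{\|s_k\|}{\|z_k\|}\le C_3\,\frac{\|s_j\|}{\|z_j\|}.\tag{3.9}$$

*In particular, $\|z_j\|\le C_1\|x_\star\|$ and $\|x_\star-z_j\|\le C_2\|x_\star\|$.*

*Proof.* Scale $b$ so that $\|z_j\|=1$. The left side of (3.5) is at most $\|z_k\|$. Hence, for every $\sigma\in(0,1)$,

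$$\|z_k\|^2\ge\frac{1-\sigma}{1+\sigma}\,\big(2\sigma+\nu(1-\sigma)\big)^2.\tag{3.10}$$

For (3.7), take $\sigma=(\sqrt5-1)/2$, so that $1-\sigma=\sigma^2$ and $1+\sigma=1/\sigma$. Dropping the term in $\nu$ gives $\|z_k\|^2\ge4\sigma^5=1/C_1^2$.

For (3.8), take $\sigma=(\sqrt{13}-1)/6$, so that $3\sigma^2=1-\sigma$. Put $\Lambda=(2+3\sigma)/4$. Then

$$\frac{2\Lambda\sigma}{1+\sigma}=\frac12,\qquad\frac94\cos^2\gamma=1+\Lambda=C_2^2 .$$

By the Cauchy–Schwarz inequality and (3.5),

$$\|z_j+\Lambda z_k\|\ge\big(1+\Lambda\xi(z_k)\big)\cos\gamma+\Lambda\eta(z_k)\sin\gamma\ge\tfrac32\cos\gamma .$$

Squaring gives $1+2\Lambda\xi(z_k)+\Lambda^2\|z_k\|^2\ge1+\Lambda$, that is, $1-2\xi(z_k)\le\Lambda\|z_k\|^2$. Therefore

$$\|z_k-z_j\|^2=\|z_k\|^2+1-2\xi(z_k)\le(1+\Lambda)\|z_k\|^2 .$$

For (3.9), take $\sigma=(\sqrt{17}-3)/4$ and apply the arithmetic–geometric mean inequality in (3.10):

$$\|z_k\|^2\ge\frac{8\sigma(1-\sigma)^2}{1+\sigma}\,\nu=\frac{\nu}{C_3^2}.$$

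Since $\nu=\|s_k\|^2/\|s_j\|^2$, this is (3.9).

The last assertion is the case $k=g$ of (3.7) and (3.8). ∎

Stopping rules are often based on the normwise backward error of Rigal and Gaches [17],

$$\epsilon_k=\frac{\|s_k\|}{\tau_A\|A\|\|z_k\|+\tau_b\|b\|},$$

where $\tau_A,\tau_b\ge0$ are fixed and not both zero. Combining (3.9) with $\|s_k\|\le\|s_j\|$ gives the following unsymmetric counterpart of the result of Fong and Saunders [6].

**Corollary 3.5.** *For GMRES on a real positive definite system, $\epsilon_k\le C_3\,\epsilon_j<1.05\,\epsilon_j$ whenever $1\le j<k\le g$.*

**Remark 3.6.** For small angles, (3.7) can be improved to $\|z_j\|\le\sec^2\theta\,\|z_k\|$. Indeed, Lemmas 2.1 and 2.2 give $0\le r_i^Tz_j\le\sec^2\theta\;r_i^Tx_l$ for all $i<g$ and $l>j$. By (3.6), the same holds with $z_k$ in place of $x_l$. For $\theta=0$, this recovers the monotonicity of the MINRES iterates.

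**Remark 3.7.** Definiteness cannot be omitted. For $A=\begin{pmatrix}1&M\\1&0\end{pmatrix}$ and $b=e_1$, the first GMRES iterate is $e_1/2$, while $x_\star=e_2/M$ is arbitrarily small.

### 3.2. The constants are sharp

**Theorem 3.8.** *The constants $C_1$ and $C_2$ cannot be reduced, even for $n=2$. The constant $C_3$ cannot be reduced, even for $n=3$.*

*Proof.* For $\sigma=\sin\gamma$ and $c=\cos\gamma$, let

$$A_\gamma=\frac12\begin{pmatrix}1+\sigma&(1+\sigma)^2/c\\-c&\sigma^2/(1-\sigma)\end{pmatrix},\qquad b=e_1 .$$

This matrix is nonsingular. Its symmetric part has off-diagonal entry $\sigma(1+\sigma)/(2c)$, positive diagonal entries, and determinant zero. Hence $A_\gamma+\varepsilon I$ is positive definite for every $\varepsilon>0$. The quantities below are continuous at $\varepsilon=0$, so it suffices to evaluate them there.

Direct calculation gives

$$z_1=e_1,\qquad p:=A_\gamma^{-1}e_1=\frac2{1+\sigma}\begin{pmatrix}\sigma^2\\c(1-\sigma)\end{pmatrix}.$$

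Put $f=(c,\sigma)^T$. Then $f^Tp=2c\sigma/(1+\sigma)$.

For $\sigma=(\sqrt5-1)/2$, we have $c^2=\sigma$ and $1-\sigma=\sigma^2$, so $p$ is parallel to $f$. Therefore $\|p\|^2=4\sigma^5$, and (3.7) is an equality for $z_2=p$.

For $\sigma=(\sqrt{13}-1)/6$ and $\Lambda$ as above,

$$z_1+\Lambda p=\tfrac12(2+\sigma,\;3c\sigma)^T=\tfrac32c\,f .$$

Hence every step in the proof of (3.8) is an equality for $z_2=p$.

For $\sigma=(\sqrt{17}-3)/4$, border the matrix:

$$A=\begin{pmatrix}A_\gamma+\varepsilon I&-he_2\\he_2^T&1\end{pmatrix},\qquad b=e_1\in\mathbb R^3,\qquad h>0 .$$

This matrix is positive definite for $\varepsilon>0$. At $\varepsilon=0$, we have $z_1=e_1$, $x_2=(p^T,0)^T$ and $r_2=-hp_2e_3$, where $p_2\neq0$ is the second entry of $p$. The residuals $r_0$ and $r_1$ do not depend on $h$. We can therefore choose $h$ so that $\nu=W_1/W_2$ equals $2\sigma/(1-\sigma)\in(0,1)$.

Using $2c^2=1+3\sigma$, we find

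$$z_2=\nu z_1+(1-\nu)x_2=\frac{4\sigma c}{1+\sigma}\,(c,\sigma,0)^T .$$

Thus $\|z_2\|^2/\nu=8\sigma(1-\sigma)^2/(1+\sigma)=1/C_3^2$, which is equality in (3.9). ∎

### 3.3. The errors are not nearly monotonic

Theorems 2.3 and 3.4 compare each error with the initial one. The next example shows that a comparison with an intermediate error is impossible for both methods, even if $A$ is almost symmetric.

For small $\varepsilon,h>0$, let

$$A^{-1}=\begin{pmatrix}1&2h^4&\varepsilon h\\2h^4&2h^2&h^2\\h^4&h^2&h^2\end{pmatrix},\qquad b=e_1 .$$

After congruence with $\operatorname{diag}(1,1/h,1/h)$, this matrix tends as $h\to0$ to

$$\begin{pmatrix}1&0&\varepsilon\\0&2&1\\0&1&1\end{pmatrix}.$$

Hence $A$ is positive definite and $\theta(A)=O(\varepsilon)$ for all sufficiently small $h$.

Condition (2.1) is satisfied by $r_1=h^2e_2$ and $r_2=h^2e_3$, with

$$x_1=\begin{pmatrix}1-2h^6\\0\\0\end{pmatrix},\qquad x_2=\begin{pmatrix}1-\varepsilon h^3\\h^4\\0\end{pmatrix},\qquad x_\star=\begin{pmatrix}1\\2h^4\\h^4\end{pmatrix}.$$

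From (3.1), $z_1=x_1/(1+h^4)$ and $z_2=(x_1+x_2)/(2+h^4)$. The errors of $x_1$ and $z_1$ are $O(h^4)$, while those of $x_2$ and $z_2$ are at least $\varepsilon h^3/2$. For fixed $\varepsilon$, the second step therefore multiplies the error by an unbounded factor as $h\to0$.

## 4. Restarted SCG

The storage of SCG grows with each step. It can be limited by a sliding window, as in [3, 10], or by restarting. A restart *cycle* of length $m\ge1$ begins at an approximation $y$. It applies $m$ steps of SCG to $Ax=b-Ay$, or fewer if the method terminates, and adds the result to $y$ to obtain $y^+$.

Only the comparison with the initial error is needed to analyze a cycle, and Theorem 2.3 provides it.

**Theorem 4.1.** *Let $A$ be positive definite with $\theta<\pi/4$, and let $\kappa=\lambda_{\max}(\mathcal H_A)/\lambda_{\min}(\mathcal H_A)$. A cycle of any length satisfies*

$$\|x_\star-y^+\|^2\le\Big(1-\frac{\cos2\theta}{\kappa}\Big)\|x_\star-y\|^2 .$$

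*Hence restarted SCG converges from every starting point, for every sequence of cycle lengths.*

*Proof.* Let $d=x_\star-y\ne0$, and let $x_i$ and $r_i$ refer to SCG applied to $Ax=Ad$. Its solution is $d$, and we may assume that $m\le g$. By (2.5),

$$\|d\|^2-\|d-x_m\|^2=2x_m^Td-\|x_m\|^2\ge(2-\sec^2\theta)\,x_m^Td .\tag{4.1}$$

By Lemma 2.1, both $x_m$ and $d$ have nonnegative coordinates in the basis of residuals. Keeping only the coordinate along $r_0$ gives

$$x_m^Td\ge\frac{\|x_m\|_A^2\,\|d\|_A^2}{\|r_0\|^2}.$$

Since $x_1=(\|r_0\|^2/\|r_0\|_A^2)\,r_0$, Lemma 2.2 gives

$$\|x_m\|_A^2\ge\cos^2\theta\,\|x_1\|_A^2=\cos^2\theta\,\frac{\|r_0\|^4}{\|r_0\|_A^2}\ge\frac{\cos^2\theta\,\|r_0\|^2}{\lambda_{\max}(\mathcal H_A)}.$$

Thus $x_m^Td\ge\cos^2\theta\,\|d\|^2/\kappa$. Substitute this into (4.1) and use $(2-\sec^2\theta)\cos^2\theta=\cos2\theta>0$. ∎

**Remark 4.2.** The sliding window method is shown in [10, Section 3] to converge when $\rho(\mathcal S_{A^{-1}})<\lambda_{\min}(\mathcal H_{A^{-1}})$, where $\rho$ is the spectral radius. This hypothesis implies $\theta(A)=\theta(A^{-1})<\pi/4$, so restarted SCG converges whenever it holds. The angle condition is much weaker. It is satisfied by unsymmetric matrices of any fixed angle below $\pi/4$ with arbitrarily large condition number, and it survives every symmetric positive definite preconditioning $L^{-1}AL^{-T}$. Theorem 4.1 makes no assertion about the sliding window method itself.

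### 4.1. Longer cycles do not raise the critical angle

One might expect the admissible angle to increase with $m$. It does not. The construction below follows Forsythe's analysis [7] of restarted CG on $m+1$ eigenvalues.

**Theorem 4.3.** *For every $m\ge1$ and $\theta\in(\pi/4,\pi/2)$, there are a real normal positive definite matrix of order $m+1$ and angle $\theta$, and a right-hand side, with the following property. Starting from zero, each cycle of length $m$ multiplies the norm of the error by the same factor, which exceeds $1$ and can be made arbitrarily close to $\tan\theta$.*

*Proof.* For $M>0$, let

$$A=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}\oplus\operatorname{diag}(2M,3M,\dots,mM),$$

where the second block is absent if $m=1$. The eigenvalues are $\lambda_0=e^{\mathrm i\theta}$, $\lambda_1=e^{-\mathrm i\theta}$ and $\lambda_l=lM$ for $2\le l\le m$. Let $u_l$ be corresponding orthonormal eigenvectors, and put $\chi(t)=\prod_l(t-\lambda_l)$.

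Suppose that a cycle starts with a residual $r$ such that, for some $\omega>0$,

$$|u_l^*r|^2=\frac{\omega}{|\chi'(\lambda_l)|}\qquad(0\le l\le m).\tag{4.2}$$

A real vector of this form exists because $|\chi'(\lambda_0)|=|\chi'(\lambda_1)|$. We take it as $b$.

The cycle ends with residual $q(A)r$, where $\deg q\le m$ and $q(0)=1$. By (2.1) and (4.2),

$$\sum_{l=0}^m\frac{q(\lambda_l)}{|\chi'(\lambda_l)|}\,\overline{\lambda_l}^{\,i}=0\qquad(0\le i<m).$$

The null space of this Vandermonde system is spanned by the vector with entries $1/\overline{\chi'(\lambda_l)}$. Hence, for some scalar $\mu$,

$$q(\lambda_l)=\mu\,\frac{\chi'(\lambda_l)}{|\chi'(\lambda_l)|}\qquad(0\le l\le m).$$

Every eigencomponent of the residual, and therefore of the error, is multiplied in modulus by $|\mu|$. In particular, (4.2) holds again for the next cycle.

Lagrange interpolation at zero determines $\mu$:

$$1=q(0)=-\mu\,\chi(0)\sum_{l=0}^m\frac1{\lambda_l\,|\chi'(\lambda_l)|}.$$

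Thus $\mu$ is nonzero and is the same in every cycle. We have $|\chi(0)|=m!\,M^{m-1}$. As $M\to\infty$,

$$|\chi'(\lambda_0)|=|\chi'(\lambda_1)|\sim2\sin\theta\;m!\,M^{m-1},$$

while $|\lambda_l\chi'(\lambda_l)|$ is of exact order $M^{m+1}$ for $l\ge2$. It follows that

$$\frac1{|\mu|}\to\frac{e^{-\mathrm i\theta}+e^{\mathrm i\theta}}{2\sin\theta}=\cot\theta<1 .$$

Any sufficiently large $M$ gives the result. ∎

## 5. Conclusions and future work

On real positive definite systems, the failure of monotonicity observed in [10] is limited in a way that involves neither the dimension nor the condition number. For SCG, the worst-case factors for the iterates and for the error relative to the initial error are $\sec^2\theta$ and $\max\{1,\tan^2\theta\}$. For GMRES they are $C_1$ and $C_2$, and the factor for the backward error is $C_3$. The angle $\pi/4$, beyond which an SCG error can exceed the initial error, is also the convergence threshold for restarted SCG at every restart length.

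Two questions remain. We have not determined the best GMRES constants for a prescribed angle $0<\theta<\pi/2$. Our proofs also use the orthogonality of all residuals, so they do not cover the sliding window method or finite precision arithmetic, and it would be useful to know which bounds persist there.
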